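# NEARLY OPTIMAL PRICING OF COMBINATORIAL MARKETS FOR TOURNAMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial prediction market for a single-elimination tournament with $n$ teams must keep consistent prices over $2^{n-1}$ outcomes. Chen, Goel and Pennock showed that the logarithmic market scoring rule can do so with $O(n^3)$ operations per trade, provided bets concern how far a team advances or who wins a given matchup. We enlarge their betting language, reduce the running time, and prove that the new bounds are nearly optimal. Our language admits chains of any length, such as "team $i$ beats team $j$, which beat team $k$." A trade is priced exactly with $O((M+1)\log^2 n)$ operations, where $M$ is the total length of the distinct chains of two or more teams traded so far. If chains have at most $d\ge2$ teams, $O(n^d)$ operations suffice. With no complexity assumption, we show that every exact market-maker on a real RAM needs $\Omega(n^d/\log n)$ amortized operations per trade. In particular, the complexity of the original language lies between $\Omega(n^2/\log n)$ and $O(n^2)$, and it falls to $O(\log^2 n)$ without matchup bets. Finally, chains are the only fixed patterns of matchups that can be priced in polynomial time, unless FPT = W[1].

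*Key words and phrases.* Combinatorial markets, dynamic algorithms, logarithmic market scoring rule, lower bounds, tournaments.

## 1. Introduction

A basketball fan may believe that Kansas will survive a bruising game against Gonzaga, only to fall to Duke later on. Separate wagers on the two games do not express this opinion, which concerns their joint outcome. A combinatorial prediction market can accept the joint wager and let it move every logically related price. The obstacle is computation: exact pricing of arbitrary bets on a tournament is #P-hard [5].

Chen, Goel and Pennock [5] found a betting language that avoids this obstacle. Its assets are "team $i$ wins game $g$," the same asset conditional on $i$ reaching $g$, and "team $i$ beats team $j$" conditional on the two meeting. Their main theorem [5, Theorem 3.3] processes a trade with $O(n^3)$ operations for $n$ teams. It leaves open how much a trade must cost to process, and how much more agents can be allowed to say.

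This paper addresses both questions. We admit bets on *chains*, "$i_1$ beats $i_2$, which beat $i_3$, and so on," optionally combined with a statement about how far $i_1$ advances. Our main result, Theorem 3.2, prices each trade exactly with $O((M+1)\log^2 n)$ operations, where $M$ is the total length of the distinct chains of two or more teams that have been traded. If chains have at most $d\ge2$ teams, the bound is also $O(n^d)$. For the language of [5] this gives
$$O\big(\min\{n^2,\ (m+1)\log^2 n\}\big)$$
operations, where $m$ is the number of pairs of teams that have attracted a matchup bet.

Only logarithmic improvements remain possible. For each fixed $d\ge2$, exact pricing requires $\Omega(n^d/\log n)$ amortized operations per trade, however much preprocessing and memory are allowed. For $d=2$ this already holds in the language of [5]. If agents may submit $d\log_2 n$ orders as one bundle, the complexity is $\Theta(n^d)$ per bundle. The language is also maximal in a natural sense, since every fixed pattern of matchups other than a chain is W[1]-hard to price. We do not close the factor $\log n$ for single orders. Our unconditional lower bound concerns exact real arithmetic, and does not rule out faster approximation.

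To obtain the algorithm, we describe an outcome by who eliminates whom. A chain then becomes a word read along a path of eliminations. We store only the subwords of traded words, each as a correction to a shorter word, and summarize everything else by $O(\log n)$ numbers per game. To obtain the lower bound, we show that $O(\log n)$ bets of the simplest type can make the total cost depend on $\Omega(n^d)$ independent parameters of the market. No shorter summary of those parameters can be prepared before the sizes of the bets are known.

**Related Work.** The logarithmic market scoring rule is due to Hanson [10], and Chen et al. [4] proved it #P-hard to price for several simple languages. The closest extension of [5] is by Pennock and Xia [16], who characterize the securities that preserve a fixed decomposable Bayesian network. Sun et al. [18] run such markets with junction trees. No fixed network of polynomial size represents our language, as we explain in Section 3.2. Other approaches to richer bets use sampling [20], integer programming without a polynomial worst-case bound [14], or a different mechanism [15]. Dudík et al. [8] and Hossain, Wang and Yu [12] treat market-making as a data structure problem. The general bounds in [12] allow an arbitrary initial state and are measured against the number of outcomes. Our market opens uniform, so its hard states must be reached by legal trades.

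Win probabilities in a bracket obey a classical quadratic-time recursion; see [3; 13]. The bound $O(n^2)$ for the language of [5], taken alone, is an easy adaptation of that recursion or of propagation along one path of a tree network [6]. Our contributions are the chain language, the bound in terms of $M$, and the lower bounds. The algorithm borrows suffix links from string matching [2]. Their use in computing partition functions is known for sequences [19], as is the treatment of sparse weights as corrections to a default [17]. The lower bound follows the incompressibility method of Frandsen, Hansen and Miltersen [9], with a dimension count in the spirit of Abelson [1]. The new step is the construction in Lemmas 3.2 and 3.3.

Section 2 defines the market, the model of computation and the betting languages. Section 3 contains the results. Two proofs are deferred to Appendix A.

## 2. Preliminaries

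### 2.1. Prediction Markets

**2.1.1. *Market Scoring Rules.*** Let $\Omega$ be a finite outcome space, $b>0$ the liquidity parameter, and $q(\omega)$ the number of shares outstanding on $\omega$. Put
$$\mu(\omega)=e^{q(\omega)/b},\qquad Z=\sum_{\omega\in\Omega}\mu(\omega),\qquad P(\omega)=\mu(\omega)/Z .$$
The market opens with $\mu\equiv1$. Buying $b\log x$ shares of an event $A$ multiplies $\mu$ by $x$ on $A$. We call this an *order on $A$ with factor $x>0$*. If it changes $Z$ to $\tilde Z$, its cost is
$$b\log(\tilde Z/Z)=b\log\big(1+(x-1)P(A)\big). \tag{2.1}$$
A *bundle* is a list of such orders executed together. Its cost is again $b\log(\tilde Z/Z)$.

**2.1.2. *Conditional Assets.*** We use the construction of [5, Section 2.1.2]. With $p=P(A|B)$, an order on $A|B$ with factor $x$ multiplies $\mu$ by
$$\frac{x}{xp+1-p}\ \text{ on } AB,\qquad \frac1{xp+1-p}\ \text{ on }\bar AB. \tag{2.2}$$
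Its cost is $b\log(xp+1-p)$, refunded if $B$ fails.

**2.1.3. *Exact Market-Makers.*** An *exact market-maker* receives orders one at a time and outputs the cost of each before seeing the next. As in [5], we count operations on real numbers. Our algorithm runs on a real RAM, and uses exponentials and logarithms only for input and output.

The lower bound holds in a more permissive model. Fix a countable *library* of continuous functions of at most two real arguments, each with an open domain. It may contain $+,-,\times,\div,\exp,\log$, the constant $b$ and all rational constants. A *real operation* does one of three things:

- it reads a factor of the current order or bundle;
- it applies a library function to previously obtained values;
- it outputs a previously obtained value.

Everything else is free. The choice of the next operation and of its operands may depend arbitrarily on the data and on random bits. Thus the model includes comparisons, rounding and table lookup.

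### 2.2. Tournaments and Chains

Let $n=2^h$. The bracket is a complete binary tree whose leaves are teams and whose internal nodes are games. A node $v$ has height $\operatorname{ht}(v)$, a set $T_v$ of teams below it, and a winner $X_v$. Games of height $t$ form round $t$. For $1\le t\le h$, let $o_t(i)$ be the sibling of the ancestor of team $i$ at height $t-1$. If $i$ reaches round $t$, it plays the winner of $o_t(i)$. We write $N_i$ for the number of games that $i$ wins, and $i\to j$ if $i$ plays and beats $j$.

A *chain asset* on $\ell\ge1$ teams is a nonempty event
$$\{N_{i_1}\in R,\ \ i_1\to i_2\to\cdots\to i_\ell\},\qquad R\subseteq\{0,\dots,h\}.$$
Its games need not be in consecutive rounds. Their rounds strictly decrease along the chain, so $\ell\le h+1$.

The *chain language* $\mathcal L$ consists of all chain assets, together with all conditional assets $A|B$ for which two of the three events $AB,\bar AB,B$ are given as chain assets. Restricting to chains on at most $d$ teams gives $\mathcal L_d$. Constants in our bounds may depend on $d$. For a sequence of orders, $M$ denotes the sum of $\ell$ over the distinct sequences $(i_1,\dots,i_\ell)$ with $\ell\ge2$ that occur in its chain assets.

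Let $\mathcal L_{\rm CGP}$ be the language of [5]. If $g$ has height $r$ and $i\in T_g$, then $i$ wins $g$ when $N_i\ge r$, and reaches $g$ when $N_i\ge r-1$. The first two asset types of [5] therefore lie in $\mathcal L_1$. For the third, $AB=\{i\to j\}$ and $\bar AB=\{j\to i\}$. Hence $\mathcal L_{\rm CGP}\subseteq\mathcal L_2$.

## 3. Pricing Chains in Tournament Markets

Section 3.1 proves the lower bound. Section 3.2 gives an algorithm for the whole chain language that meets this bound up to logarithmic factors. Section 3.3 turns to patterns other than chains.

### 3.1. Computational Complexity

The language $\mathcal L_{\rm CGP}$ offers matchups only as conditional assets. We first note that this does not limit the matchup weights that traders can produce. The proof is in Appendix A.

**Lemma 3.1.** *The effect on $\mu$ of an order on $\{i\to j\}$ with factor $z$ can be reproduced by six orders in $\mathcal L_{\rm CGP}$. Their assets depend only on $i$ and $j$, and their factors are continuous functions of $z$ and the current $\mu$.*

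Suppose now that each event $\{i\to j\}$ has received a factor $\lambda_{ij}>0$. Suppose also that assets $A_1,\dots,A_k$, each of the form "team $j$ wins game $g$," have received variable factors $x_1,\dots,x_k$. For $i\in T_v$, let $Z_v(i)$ be the total weight of the outcomes of the sub-bracket at $v$ that $i$ wins, counting only the factors for games in that sub-bracket. This is a multilinear polynomial in the corresponding variables.

**Lemma 3.2.** *Let $v$ have height $k+2$, where $k\ge0$. There are factors $\lambda_{ij}$ for $i,j\in T_v$, assets $A_1,\dots,A_k$ on games strictly below $v$, and a set $I\subseteq T_v$ of $2^k$ teams, such that $\{Z_v(i):i\in I\}$ is a basis of the multilinear polynomials in $x_1,\dots,x_k$.*

*Proof.* For $k=0$, take all factors equal to $1$ and any single team.

For $k\ge1$, let $u,u'$ be the children of $v$, and let $y,y'$ be the children of $u'$. Apply the induction hypothesis to $u$, obtaining $A_1,\dots,A_{k-1}$. Choose $j_0\in T_{y'}$ and put $A_k=\{X_{y'}=j_0\}$. Set all matchup factors within $T_y$ and within $T_{y'}$ to $1$.

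For some constant $\kappa>0$ we then have $Z_y(i)=\kappa$ for all $i\in T_y$. Likewise $Z_{y'}(j_0)=\kappa x_k$, and $Z_{y'}(j)=\kappa$ for the other teams in $T_{y'}$, of which there is at least one. No $A_s$ concerns the games $u'$ or $v$. So for $i\in T_y$,
$$Z_v(i)=\kappa\Big(\sum_{j\in T_{y'}}\lambda_{ij}Z_{y'}(j)\Big)\Big(\sum_{j\in T_u}\lambda_{ij}Z_u(j)\Big).$$

The combinations with positive coefficients of a finite spanning set form a nonempty open subset of its span, and hence contain a basis. The first sum can therefore be made equal to either member of some basis $f_1,f_2$ of the affine polynomials in $x_k$. The second can be made equal to any member of some basis $e_1,\dots,e_{2^{k-1}}$ of the multilinear polynomials in $x_1,\dots,x_{k-1}$.

These choices are independent for different $i$, and $|T_y|=2^k$. Give each team of $I=T_y$ a different product $f_\alpha e_\beta$, and set all remaining factors to $1$. These products form the required basis. □

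**Lemma 3.3.** *Let $d\ge2$ and $h\ge d+2$. For some $k$ with $d(h-d-1)\le k\le dh$, there are factors $\lambda_{ij}$, assets $A_1,\dots,A_k$ as above, and $2^k$ chain assets $E_c$ on $d$ teams with the following property. If each $E_c$ also receives a factor $W_c$, then the total weight $Z_W(x)$, as a polynomial in $x=(x_1,\dots,x_k)$, determines $W=(W_c)$.*

*Proof.* Let $g_0$ be the root. For $1\le t<d$, call the two children of $g_{t-1}$ by the names $v_t$ and $g_t$. Put $v_d=g_{d-1}$. The sub-brackets at $v_1,\dots,v_d$ are disjoint, and each has height at least $h-d+1$. The only games outside them are $g_0,\dots,g_{d-2}$.

Apply Lemma 3.2 to each $v_t$ with its own variables, obtaining sets $I_t$. The total number of variables is $k=\sum_t(\operatorname{ht}(v_t)-2)$, which lies in the stated range. Put $\lambda_{ij}=1$ for teams in different sub-brackets. For $c=(i_1,\dots,i_d)\in I_1\times\cdots\times I_d$, let
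$$E_c=\{i_1\to i_2\to\cdots\to i_d\}.$$
This event occurs exactly when $i_t$ wins $v_t$ for every $t$, and $i_t$ wins $g_{t-1}$ for every $t<d$. In particular the $E_c$ are disjoint, and
$$Z_W(x)=Q(x)+\sum_c W_c\prod_{t=1}^d Z_{v_t}(i_t).$$
Here $Q$ is the weight of the outcomes in no $E_c$, so it does not depend on $W$. The $2^k$ products are products of bases in disjoint sets of variables, and are therefore linearly independent. □

We use two standard facts from topology. By the Baire category theorem, a nonempty open subset of a Euclidean space is not a countable union of nowhere dense sets. By invariance of domain [11, Theorem 2B.3], a nonempty open subset of $\mathbb R^N$ has no continuous injection into $\mathbb R^{N'}$ when $N'<N$.

**Theorem 3.1.** *Fix a library, and let $d\ge2$, $n\ge2^{d+2}$ and $K\ge1$. There is a sequence of $O(n^d)$ opening orders in $\mathcal L_d$, followed by $K$ blocks of at most $d\log_2 n$ orders of the form "team $i$ wins game $g$," on which every exact market-maker performs at least*
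$$\tfrac12\Big(\big(n/2^{d+1}\big)^d-1\Big)$$
*real operations in every block. This remains true if each block is submitted as one bundle. For $d=2$, all the orders can be taken from $\mathcal L_{\rm CGP}$.*

*Proof.* Take the construction of Lemma 3.3, for which $2^k\ge(n/2^{d+1})^d$. We consider a family of order sequences with the same assets, indexed by
$$\theta=(W,x^1,\dots,x^K)\in(0,\infty)^{2^k+Kk}.$$
The opening orders apply the factors $\lambda_{ij}$ and $W_c$. For $d=2$ they are all matchup orders, and we replace each by the six orders of Lemma 3.1. In either case the opening factors are continuous functions of $W$.

Block $l$ applies the factor $x^l_s$ to $A_s$ for $s=1,\dots,k$. Let $\circ$ denote the coordinatewise product, and put $y^l=x^1\circ\cdots\circ x^{l-1}$, with $y^1=(1,\dots,1)$. By (2.1), the costs in block $l$ sum to
$$b\log\frac{Z_W(y^l\circ x^l)}{Z_W(y^l)}. \tag{3.1}$$

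The *trace* of a run is the list of its real operations, recording the functions used and the positions of the operands but no numerical values. A block begins when its first factor is read. There are countably many traces. Each trace $\tau$ is a straight-line program that can be evaluated at other values of $\theta$. It is defined on an open set of parameters, and all of its values are continuous there.

Let $C_\tau$ be the set of $\theta$ at which $\tau$ is defined and all its outputs are correct. Call $\tau$ *short* if some block contains fewer than $(2^k-1)/2$ operations. We claim that $C_\tau$ is nowhere dense when $\tau$ is short.

Suppose otherwise. The true costs are continuous in $\theta$, so $C_\tau$ is relatively closed in the open domain of $\tau$. Being somewhere dense, it contains an open box. Let $l$ be a block with too few operations, and fix every $x^{l'}$ with $l'\ne l$ within the box. This fixes $y^l$ and leaves $(W,x^l)$ free in a product $\mathcal W\times\mathcal X$ of nonempty open sets.

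Let $\sigma_1,\dots,\sigma_t$ be the values obtained before block $l$ that are used during it. Each operation uses at most two values, so $t+1<2^k$. These values were obtained before $x^l$ was read, so they are continuous functions of $W$ alone. The outputs of the block are determined by them and by $x^l$. Consider the continuous map
$$\Phi:\mathcal W\to\mathbb R^{t+1},\qquad \Phi(W)=\big(\sigma_1(W),\dots,\sigma_t(W),Z_W(y^l)\big).$$
If $\Phi(W)=\Phi(W')$, then (3.1) gives $Z_W(y^l\circ x)=Z_{W'}(y^l\circ x)$ for all $x\in\mathcal X$. Polynomials that agree on an open set are equal, so $W=W'$ by Lemma 3.3. Thus $\Phi$ is injective, contradicting invariance of domain. This proves the claim.

By the Baire category theorem, some $\theta$ lies outside $C_\tau$ for every short $\tau$. On the corresponding order sequence, no correct run is short. □

**Corollary 3.1.** *Fix $d\ge2$. Every exact market-maker for $\mathcal L_d$ needs $\Omega(n^d/\log n)$ operations per order on average over arbitrarily long sequences. More generally, for sufficiently large $M_0\le n^d$, it needs $\Omega(M_0/\log M_0)$ operations per order on sequences with $M\le M_0$. For $d=2$ both statements hold for $\mathcal L_{\rm CGP}$.*

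*Proof.* For the first statement, take $K\ge n^d$ in Theorem 3.1. For the second, let $n'$ be the largest power of two with $(d+2)(n')^d\le M_0$, and carry out the construction in a sub-bracket with $n'$ teams. Then $M\le 2(n')^2+d(n')^d\le M_0$. Every outcome of the sub-bracket has $2^{n-n'}$ completions, so the costs equal those of a tournament with $n'$ teams. □

### 3.2. A Larger Tractable Language

We begin by encoding chains as words. A *letter* is a pair $(i,r)$ with $0\le r\le h$, standing for $N_i=r$. Its *base* is the ancestor of $i$ at height $r$. For $1\le t\le r$, its *$t$-successors* are the letters $(j,t-1)$ with $j\in T_{o_t(i)}$. The base of a successor is a proper descendant of the base of $(i,r)$.

A *word* is a nonempty sequence of letters in which each letter after the first is a successor of the preceding one. A *subword* is a nonempty block of consecutive letters. The word $(i_1,r_1)\cdots(i_\ell,r_\ell)$ *holds* in an outcome if $N_{i_1}=r_1$ and $i_1\to\cdots\to i_\ell$.

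The teams of a word determine $r_2,\dots,r_\ell$. A chain asset is therefore the disjoint union of the events of at most $h+1$ words, which differ only in $r_1$. Since $1_B=1_{AB}+1_{\bar AB}$, the update (2.2) for a conditional asset in $\mathcal L$ amounts to two orders on chain assets. So every reachable state has the form
$$\mu(\omega)=\prod_{s\text{ holds in }\omega}w_s ,$$
and an order on a chain asset multiplies at most $h+1$ of the weights $w_s$ by its factor.

Let $\varphi(s)$ be the product of the weights of all nonempty suffixes of $s$, including $s$ itself. For a word $s$ ending in $(i,r)$, define by recursion on $r$
$$F(s)=\varphi(s)\prod_{t=1}^rG_t(s),\qquad G_t(s)=\sum_{a}F(sa), \tag{3.2}$$
where $a$ ranges over the $t$-successors of $(i,r)$. For a node $v$, put
$$S_v=\sum_{i\in T_v}F\big((i,\operatorname{ht}(v))\big).$$

**Lemma 3.4.** *The total weight $Z$ equals $S_{\rm root}$.*

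*Proof.* The *lineage* of a team $j$ in an outcome is the word that starts at the champion and ends at $j$, with each team beating the next. A word holds exactly when it is a suffix of the lineage of its last team. Hence $\mu(\omega)$ is the product of $\varphi$ over the $n$ lineages of $\omega$.

Let $s$ end in $(i,r)$, and let $v$ be the base of this letter. We claim that
$$F(s)=\sum_{\eta}\ \prod_{j\in T_v}\varphi\big(s\,\rho_j(\eta)\big).$$
Here $\eta$ ranges over the outcomes of the sub-bracket at $v$ that $i$ wins, and $\rho_j(\eta)$ is the part of the lineage of $j$ in $\eta$ that follows $i$.

Choosing $\eta$ is the same as choosing arbitrary outcomes of the sub-brackets at $o_1(i),\dots,o_r(i)$, whose teams partition $T_v\setminus\{i\}$. Team $i$ contributes $\varphi(s)$. By induction on $r$, the outcomes at $o_t(i)$ with winner $j$ contribute $F(s\,(j,t-1))$ in total. The claim now follows from (3.2). Taking $s=(i,h)$ and summing over $i$ proves the lemma. □

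There are superpolynomially many words, so we cannot evaluate (3.2) as written. The next two lemmas confine the work to traded words and their subwords.

Let $D$ be any set of words that is closed under subwords and contains every word $s$ of at least two letters with $w_s\ne1$. For a word $s$ of at least two letters, let $s^-$ be $s$ without its first letter. For a single letter $s=(i,r)$ we use the conventions
$$s^-a=a,\qquad \varphi(s^-)=1,\qquad G_t(s^-)=S_{o_t(i)} .$$
In both cases $\varphi(s)=w_s\varphi(s^-)$ and $G_t(s^-)=\sum_aF(s^-a)$, with $a$ as in (3.2).

**Lemma 3.5.** *Let $s$ be a word ending in $(i,r)$.*

1. *If $s$ has at least two letters and no word $sa$ lies in $D$, then $F(s)=w_sF(s^-)$.*
2. *If $s$ has at least two letters and $s\notin D$, then $F(s)=F(s^-)$.*
3. *For $1\le t\le r$, with $a$ ranging over $t$-successors of $(i,r)$,*
$$G_t(s)=G_t(s^-)+\sum_{a:\ sa\in D}\big[F(sa)-F(s^-a)\big]. \tag{3.3}$$

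*Proof.* We prove the first two statements together by induction on $r$. In the first, each $sa$ lies outside $D$ and ends in a letter with fewer than $r$ wins. So $F(sa)=F(s^-a)$ by induction. Hence $G_t(s)=G_t(s^-)$ for all $t$, and (3.2) gives $F(s)=w_sF(s^-)$. The same argument covers $r=0$, where there are no successors.

In the second statement, $w_s=1$, and no $sa$ lies in $D$ because $D$ is closed under subwords. So the first statement applies.

Finally, $G_t(s)-G_t(s^-)=\sum_a[F(sa)-F(s^-a)]$. By the second statement, the terms with $sa\notin D$ vanish. □

We handle the single letters outside $D$ in bulk. For $\operatorname{ht}(v)\le r\le h$, put
$$U_v(r)=\sum_{i\in T_v}w_{(i,r)}\prod_{t=1}^{\operatorname{ht}(v)}S_{o_t(i)} .$$
At a leaf $i$, this is simply $w_{(i,r)}$.

**Lemma 3.6.** *If $v$ has children $u$ and $u'$, then*
$$U_v(r)=U_u(r)S_{u'}+U_{u'}(r)S_u . \tag{3.4}$$
*For every node $v$, with $H=\operatorname{ht}(v)$,*
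$$S_v=U_v(H)+\sum_{i\in T_v:\ (i,H)\in D}\Big[F\big((i,H)\big)-w_{(i,H)}\prod_{t=1}^{H}S_{o_t(i)}\Big]. \tag{3.5}$$

*Proof.* For (3.4), observe that $o_{\operatorname{ht}(v)}(i)$ is $u'$ for $i\in T_u$ and is $u$ for $i\in T_{u'}$.

By definition, $S_v-U_v(H)$ is the sum of the bracketed terms in (3.5) over all $i\in T_v$. If $(i,H)\notin D$, then no extension of it lies in $D$. In that case (3.3) gives $G_t((i,H))=S_{o_t(i)}$, and the term vanishes. □

We can now prove the main result.

**Theorem 3.2.** *After $O(n\log n)$ operations of initialization, every price quote and every order in the chain language $\mathcal L$ can be processed exactly with*
$$O\big((M+1)\log^2 n\big)$$
*operations in the worst case, where $M$ counts the orders so far and the current request. For $\mathcal L_d$ with fixed $d\ge2$, the number of operations is also $O(n^d)$, and a bundle of $L$ orders takes $O(n^d+L\log^2 n)$ operations.*

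*Proof.* Let $D$ consist of all subwords of those traded words that have at least two letters. A sequence of $\ell$ teams contributes at most $(h+1)\ell$ subwords containing its first team, and at most $\ell(\ell-1)/2\le h\ell$ others. Thus $|D|=O(hM)$. A word *belongs to* the base of its first letter. Let $D_v$ be the set of words of $D$ that belong to $v$.

*Stored values.* We store the weights of all single letters, and all values $S_v$ and $U_v(r)$. We keep $D_v$ in a trie, with the children of each trie node in a balanced search tree. Each $s\in D$ carries $w_s$, $\varphi(s)$, $F(s)$, the values $G_t(s)$ and, unless it is a single letter, a pointer to $s^-$. Initially $D$ is empty, and (3.4) and (3.5) give all values with $O(nh)$ operations.

*Refreshing a node.* Suppose that the values at all proper descendants of $v$ are correct. We recompute those at $v$ in three steps.

1. Compute $U_v$ by (3.4), or directly if $v$ is a leaf.
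2. Visit the words of $D_v$, extensions before their prefixes. For each word $s$, compute $\varphi(s)=w_s\varphi(s^-)$, then the $G_t(s)$ by (3.3), then $F(s)$ by (3.2).
3. Compute $S_v$ by (3.5).

Every value needed in step 2 is available. The words $sa\in D$ have already been visited. The words $s^-$ and $s^-a$ lie in $D$ and belong to proper descendants of $v$. For a single letter $s=(i,r)$, the nodes $o_t(i)$ are proper descendants of $v$. Each word takes $O(h)$ operations, plus $O(1)$ for each one-letter extension in $D$. A refresh therefore takes $O(h+h|D_v|)$ operations.

*Executing an order.* Consider an order on a chain asset with $\ell$ teams, the last of which is $j$. If $\ell\ge2$, insert its words and their subwords into $D$, shorter words first, giving each new word of at least two letters weight $1$. Then multiply the weights of the asset's words by the factor of the order. This takes $O(\ell h)$ search tree operations, or $O(\ell h^2)$ operations in all.

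The bases of the letters of a word are nested. So all inserted words belong to nodes on the path from $j$ to the root. The values at a node $v$ are defined without reference to $D$, and depend only on weights of words whose teams all lie in $T_v$. Every word whose weight changed contains $j$. Hence the values off the path remain correct.

Refresh the nodes of the path from the bottom up. By Lemma 3.4 this gives the new $Z$, and (2.1) gives the cost. The total number of operations is
$$O(\ell h^2+h^2+h|D|)=O\big((M+1)h^2\big).$$

*Quotes and conditional assets.* To quote $P(A)$, execute an order on $A$ with factor $2$, compute $P(A)=\tilde Z/Z-1$, and undo all changes. For a conditional asset, two quotes determine $P(A|B)$, and two orders carry out (2.2).

*Chains of bounded length.* There are $n(h+1)$ letters. The number of words with two letters is
$$\sum_{t=1}^h n2^{t-1}(h-t+1)\le2n^2 .$$
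Each further letter is determined by its team, so at most $2n^\ell$ words have $\ell\ge2$ letters.

In $\mathcal L_d$, a word with $d$ letters has no extension in $D$, and is not of the form $s^-$ with $s\in D$. We may therefore compute its value $F$ by Lemma 3.5(1) with one multiplication, and omit its values $\varphi$ and $G_t$. Refreshing even the entire bracket then takes
$$O(nh^2+hn^{d-1}+n^d)=O(n^d)$$
operations. For a bundle, perform all insertions and weight changes, and then refresh the entire bracket once. □

By Theorem 3.1 and Corollary 3.1, the bound $O(n^d)$ is optimal within a factor $O(\log n)$ for single orders. It is optimal within a constant factor for bundles of up to $d\log_2n$ orders. The bound in terms of $M$ is optimal within $O(\log^3n)$ whenever $M$ is polynomial in $n$.

**Corollary 3.2.** *In $\mathcal L_{\rm CGP}$, a trade takes $O(\min\{n^2,(m+1)\log^2n\})$ operations, where $m$ is the number of pairs with matchup bets. All tables of the Bayesian network of [5] can be listed with $O(n^2)$ operations. No exact market-maker for this language uses $o(n^2/\log n)$ amortized operations per trade.*

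*Proof.* Since $M\le4m$, the first statement follows from Theorem 3.2. The last follows from Corollary 3.1.

For the tables, temporarily enlarge $D$ to all words with at most two letters and refresh the bracket. The root table is $P(X_{\rm root}=i)=F((i,h))/Z$. Let $u$ be a child of a game $g$ of height $t$, and condition on $X_g=i$. If $i\in T_u$, then $X_u=i$. Otherwise $u=o_t(i)$.

By [5, Theorems 3.1 and 3.2], $P$ is represented by the bracket with edges directed away from the root. We may therefore condition further on $X_{\rm root}=i$ without changing the distribution of $X_u$. The factorization in the proof of Lemma 3.4 then gives
$$P(X_u=j\mid X_g=i)=\frac{F\big((i,h)(j,t-1)\big)}{G_t\big((i,h)\big)} .$$
The tables have $O(n^2)$ entries in total. □

The full chain language has no such representation of polynomial size. To see this, take $d=\lfloor h/2\rfloor$ and the nodes $v_1,\dots,v_d$ from the proof of Lemma 3.3. The chains with $i_t\in T_{v_t}$ give at least $n^{d/2}$ disjoint nonempty events, and traders can set their relative probabilities freely. Any fixed Bayesian network that represents all reachable distributions therefore has $n^{\Omega(\log n)}$ parameters.

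### 3.3. Betting on Other Patterns of Matchups

One might also wish to offer "$i$ beats both $j$ and $k$," or "$i$ beats $j$ and $k$ beats $l$." Each team loses at most once, so any consistent set of matchups forms a forest.

Accordingly, a *pattern* $\Gamma$ is a nonempty rooted forest with no isolated vertices and with edges directed away from the roots. A *$\Gamma$-bet* assigns distinct teams to the vertices, and pays if $i\to j$ along every edge. When $\Gamma$ is a directed path, Theorem 3.2 prices these bets in polynomial time. The next result, proved in Appendix A, covers every other pattern. It is stated for Turing machines and applies even to approximate prices.

**Theorem 3.3.** *Fix a pattern $\Gamma$ that is not a directed path, and consider orders for $bn$ shares of $\Gamma$-bets. Suppose that the cost of each order can be computed to within $b/n^2$ in time polynomial in $n$ and the number of orders. Then one can decide whether a graph on $\nu$ vertices has a $k$-clique in time $2^{O(k)}\nu^{O(1)}$.*

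**Corollary 3.3.** *Unless FPT = W[1], the bets of a fixed pattern can be priced in polynomial time if and only if the pattern is a directed path.*

*Proof.* Combine Theorems 3.2 and 3.3 with the W[1]-completeness of the $k$-clique problem [7]. □

## Appendix A. Proofs

**Proof of Lemma 3.1**

Let $g$ be the game in which $i$ and $j$ can meet. Put $A=\{X_g=i\}$, and let $B$ be the event that they meet. Then $AB=\{i\to j\}$ and $\bar AB=\{j\to i\}$.

Let $\alpha,\beta>0$ lie strictly on opposite sides of $1$, and put $p=(1-\beta)/(\alpha-\beta)\in(0,1)$. An order on $A$ with factor $y$ multiplies the odds $P(AB)/P(\bar AB)$ by $y$. Place three orders:

1. an order on $A$ with the factor $y$ that makes $P(A|B)=p$;
2. an order on $A|B$ with factor $x=\alpha/\beta$;
3. an order on $A$ with factor $1/y$.

The first and third cancel. Since $xp+1-p=1/\beta$, formula (2.2) shows that the net effect is to multiply $\mu$ by $\alpha$ on $AB$ and by $\beta$ on $\bar AB$.

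Do this once with $(\alpha,\beta)=(1+z,\,1/2)$ and once with $(\alpha,\beta)=(z/(1+z),\,2)$. The combined multipliers are $z$ and $1$. All six factors depend continuously on $z$ and $\mu$. □

**Lemma A.1.** *Let a rooted tree have at most $\gamma$ edges. In any outcome of a bracket of height $\gamma$, one can assign distinct teams to its vertices so that the root receives the winner and $i\to j$ holds along every edge.*

*Proof.* We use induction on $\gamma$, the case of a single vertex being trivial. Assign the winner $i$ to the root. If the root has $c$ children, then $c\le\gamma$, and the subtree at its $t$-th child has at most $\gamma-c\le\gamma-t$ edges. Apply the induction hypothesis to this subtree in the sub-bracket at $o_{\gamma-t+1}(i)$. That sub-bracket has height $\gamma-t$, and its winner loses to $i$. The sub-brackets used for different children are disjoint. □

**Proof of Theorem 3.3**

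Since $\Gamma$ is not a directed path, it has two distinct vertices $y,y'$ without children. Let $p,p'$ be their parents, which may coincide. Let $\Gamma'$ be $\Gamma$ without $y$ and $y'$, and let $\gamma$ be its number of vertices.

Given a graph with vertex set $V$ of size $\nu$, put $L=\lceil\log_2\nu\rceil$ and $h=L+2k+\gamma$. Then $n=O(4^k\nu)$. Fix any outcome $\omega_0$, and call the $2^\gamma$ teams that win their first $L+2k$ games the *survivors*. Joining the roots of $\Gamma'$ to a new root gives a tree with $\gamma$ edges. Apply Lemma A.1 to the last $\gamma$ rounds. This assigns distinct survivors to the vertices of $\Gamma'$ so that all its edges hold in $\omega_0$. Let $i,i'$ be the teams assigned to $p,p'$.

For $1\le s\le k$, choose distinct teams $\alpha_s(z)$, $z\in V$, below $o_{L+s}(i)$. Similarly choose distinct teams $\beta_s(z)$, $z\in V$, below $o_{L+k+s}(i')$. Each of these $2k$ sub-brackets has at least $\nu$ teams. They are pairwise disjoint and contain no survivor.

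Consider all $s,s'\in\{1,\dots,k\}$ and $z,z'\in V$ such that either

- $s=s'$ and $z=z'$, or
- $s\ne s'$ and $zz'$ is an edge of the graph.

For each such choice, buy $bn$ shares of the $\Gamma$-bet that extends the assignment of $\Gamma'$ by $y\mapsto\alpha_s(z)$ and $y'\mapsto\beta_{s'}(z')$. Since $2k\nu\le n$, there are at most $n^2/4$ orders.

A team beats at most one opponent in each round. So in any outcome, at most one bet pays for each pair $(s,s')$. Suppose $k^2$ bets pay. Then the opponents beaten by $i$ and $i'$ determine vertices $z_1,\dots,z_k$ and $z'_1,\dots,z'_k$. These satisfy $z_s=z'_s$, and $z_s$ is adjacent to $z'_{s'}$ for $s\ne s'$. Thus the graph has a $k$-clique.

Conversely, given a clique $z_1,\dots,z_k$, alter $\omega_0$ inside the $2k$ sub-brackets so that the teams $\alpha_s(z_s)$ and $\beta_s(z_s)$ win them. These teams then lose to $i$ and $i'$ respectively, and the last $\gamma$ rounds are unchanged. So $k^2$ bets pay.

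It follows that $Z\ge e^{nk^2}$ if there is a $k$-clique, and $Z\le2^{n-1}e^{n(k^2-1)}$ otherwise. The logarithms of these bounds differ by $n-(n-1)\log2\ge1$. The costs of the orders sum to $b\log(Z/2^{n-1})$, and the assumed algorithm finds this sum to within $b/4$. It therefore distinguishes the two cases in time $n^{O(1)}=2^{O(k)}\nu^{O(1)}$. □
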